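# Integer rounding of node-capacitated multiflows and the dimension of tight spans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted node-capacitated multiflow problems have optimal solutions with bounded denominators exactly when the tight span of the weight has dimension at most one. We show that in higher dimension the same invariant governs integer rounding. Suppose that the weight takes at most $W$ distinct positive values and that its tight span has dimension $d$. Then every undirected network with capacities and costs on its nodes and edges has an integer multiflow that is at least as good as the fractional optimum and exceeds no capacity by more than a constant $C(d,W)$. The constant is large, but it is independent of the network and of the number of terminals. For fixed $d$ and $W$, the multiflow can be found in expected polynomial time. Conversely, for every weight there is a network with costs in which an excess of $d-1$ is unavoidable. In particular, a class of commodity graphs admits lossless rounding with bounded additive error, under arbitrary costs, if and only if its tight spans have bounded dimension.

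## 1 Introduction

A *network* consists of an undirected graph $(V,E)$, a set $S\subseteq V$ of terminals, a capacity $c:V\cup E\to\mathbf Z_+$ and a cost $a:V\cup E\to\mathbf Q_+$. A *weight* is a symmetric function $\mu:S\times S\to\mathbf Q_+$ with zero diagonal. An *$S$-path* is a path $P$ whose ends $s_P,t_P$ are distinct terminals. Its *profit* is $\mu(s_P,t_P)$ minus the total cost of its nodes and edges.

A *multiflow* $f$ assigns a value $f(P)\ge0$ to each $S$-path. The *load* of a node or edge is the total value of the paths containing it, and $f$ is *feasible* if no load exceeds the capacity. The profit of $f$ is defined by linearity. We study the problem

$$\text{Maximize the profit over all feasible multiflows.}\tag{1.1}$$

For $a=0$ this is the weighted maximum multiflow problem. A weight with values in $\{0,1\}$ is identified with its *commodity graph*, whose edges are the pairs of weight one.

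The *tight span* $T_\mu$ [2, 6] is the set of minimal points of

$$P_\mu=\{p\in\mathbf R_+^S\mid p(s)+p(t)\ge\mu(s,t)\ \ (s,t\in S)\}.$$

Karzanov [14] asked which commodity graphs always have maximum multiflows with bounded denominators. Hirai answered this question for all weights, in terms of $\dim T_\mu$. If only edges have capacities, the condition is $\dim T_\mu\le2$ [7, 9]. With node capacities it is $\dim T_\mu\le 1$ [8]. In the latter case $\mu$ is a distance between subtrees of a tree, and (1.1) has a half-integral optimum. See [10, 11] for later algorithms in this setting.

These theorems make no distinction among the weights beyond the thresholds. We ask how far such weights are from having integral optima. Define the *rounding error* $\operatorname{err}(\mu)$ as the least integer $e\ge0$ with the following property: in every network, some integer multiflow has profit at least the optimum of (1.1) and exceeds no capacity by more than $e$. For a single weight this number is finite, since the flow of each terminal pair can be rounded separately. The question is when it is bounded independently of the number of terminals.

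**Theorem 1.1.** *For all $d$ and $W$ there is an integer $C(d,W)$ with the following property. Let $\mu$ take at most $W$ distinct positive values, and let $\dim T_\mu\le d$. In every network there are an optimal solution $f^*$ of* (1.1) *and an integer multiflow $f$ such that*

1. *the profit of $f$ is at least that of $f^*$;*
2. *the loads of $f$ and $f^*$ differ by at most $C(d,W)$ at every node and edge;*
3. *$f$ uses only nodes and edges used by $f^*$.*

*For fixed $d$ and $W$, both can be found in expected polynomial time.*

The dimension is also necessary.

**Theorem 1.2.** *Every weight satisfies $\operatorname{err}(\mu)\ge\dim T_\mu-1$. The bound is witnessed by a network with costs in which only the edge capacities matter.*

**Corollary 1.3.** *On a class of commodity graphs, or more generally of weights with boundedly many distinct values, $\operatorname{err}(\mu)$ is bounded if and only if $\dim T_\mu$ is bounded.*

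Theorem 1.1 also gives an approximate form of bounded fractionality in every dimension.

**Corollary 1.4.** *Let $\mu$ be as in Theorem* 1.1, *let $C=C(d,W)$, and let $k>C$ be an integer. Every network has a feasible $1/k$-integral multiflow whose profit is at least $1-C/k$ times the optimum of* (1.1). *If all capacities are at least $k$, some feasible integer multiflow achieves this bound.*

For a commodity graph $H$ the dimension has a simple description (Corollary 2.2). It is the largest $k$ for which there are edges $s_1t_1,\dots,s_kt_k$ such that $\{s_1,\dots,s_k\}$ is stable and $s_it_j$ is a nonedge whenever $i<j$.

**Example 1.** If $H$ is a matching of $k$ edges, the dimension is $k$. Rounding each commodity separately has error at most $k$, and Theorem 1.2 shows that this is essentially optimal.

**Example 2.** If $H$ has no stable set of size $d+1$, the dimension is at most $d$. If the complement of $H$ contains no $K_{k,k}$, the dimension is less than $2k$. Thus one constant serves, for instance, all problems in which the forbidden pairs of terminals form a triangle-free graph or a planar graph.

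**Example 3.** Let the terminals be vectors and linear functionals of an $r$-dimensional vector space, and join $v$ to $\varphi$ when $\varphi(v)\ne0$. The dimension is at most $r$. For $r=3$ this includes the non-incidence graph of the projective plane over a field of order $q$. A complete bipartite subgraph of this graph has only an $O(1/q)$ fraction of its edges. So the problem does not decompose into boundedly many single-commodity problems.

Exact integer optimization is NP-hard unless $\mu$ is a truncated tree metric, by a theorem of Hirai and Pap [12]. The general rounding methods have errors that depend on the network. The error of randomized rounding [18] grows with the size of the network and with the loads, and that of iterated rounding [13] grows with the lengths of the paths. For unrestricted commodity graphs, Andrews et al. [1] showed that the integrality gap remains unbounded under any constant congestion. The unboundedness in Theorem 1.2 is of this known kind. Our main contribution is the upper bound.

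The paper is organized as follows. Section 2 collects facts on tight spans, set families and random bijections. Section 3 contains the main argument: paths in an acyclic digraph can be reconnected and divided into two nearly balanced halves, with every new path joining an allowed pair. Section 4 perturbs the dual of (1.1) so that an optimal multiflow meets the hypotheses of this result, and then halves the denominators repeatedly. Section 5 proves Theorem 1.2, and Section 6 contains concluding remarks.

**Notation.** Paths are simple, and families of paths are multisets. We write $R(k,n)$ for the least integer $N$ such that every $k$-coloring of the pairs of an $N$-set has a monochromatic $n$-set.

## 2 Preliminaries

**Tight spans.** We use the following form of the dimension criterion of Dress [2] and Hirai [6].

**Lemma 2.1.** *We have $\dim T_\mu\ge k$ if and only if there are terminals $s_i,t_i$ and positive numbers $\alpha_i,\beta_i$ $(1\le i\le k)$ such that $\alpha_i+\beta_i=\mu(s_i,t_i)$ and*

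$$\alpha_i+\alpha_j>\mu(s_i,s_j),\qquad \beta_i+\beta_j>\mu(t_i,t_j),\qquad \alpha_i+\beta_j>\mu(s_i,t_j)\qquad(i\ne j).\tag{2.1}$$

*These $2k$ terminals are necessarily distinct. For the "if" part, equality may be allowed in the last inequality when $i>j$.*

*Proof.* The permitted equalities disappear if we replace $(\alpha_i,\beta_i)$ by $(\alpha_i+i\epsilon,\beta_i-i\epsilon)$ for small $\epsilon>0$. So assume (2.1).

We have $s_i\neq t_i$ because $\mu(s_i,t_i)>0$. If a terminal occurred in two pairs, the occurrence with the smaller number would violate (2.1) with the partner of the other occurrence. Hence $(\alpha,\beta)$ is a point of the tight span of the restriction of $\mu$ to $2k$ terminals. So are the points $(\alpha_i+\theta_i,\beta_i-\theta_i)_i$ for small $\theta\in\mathbf R^k$. Each of them extends to a point of $P_\mu$, and any minimal point below this extension has the same restriction. Thus a projection of $T_\mu$ has dimension at least $k$.

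Conversely, $T_\mu$ is the union of the bounded faces of $P_\mu$. Let $p$ be in the relative interior of a bounded face of dimension $k$. Join $s$ and $t$ when $p(s)+p(t)=\mu(s,t)$, so that $s$ has a loop when $p(s)=0$. By minimality this graph has no isolated vertex. The dimension of the face is the number of its bipartite components. Choose one edge $s_it_i$ in each such component, and put $\alpha_i=p(s_i)$ and $\beta_i=p(t_i)$. □

**Corollary 2.2.** *For a commodity graph, $\dim T_\mu\ge k$ if and only if there are edges $s_1t_1,\dots,s_kt_k$ such that no $s_is_j$ is an edge and no $s_it_j$ with $i<j$ is an edge. If the graph is bipartite, the $s_i$ can be taken in a prescribed side.*

*Proof.* For sufficiency take $\alpha_i=1/3$ and $\beta_i=2/3$. For necessity, name the ends in Lemma 2.1 so that $\alpha_i\le1/2$, or so that $s_i$ lies in the prescribed side. Then sort the pairs so that $\alpha_1\le\dots\le\alpha_k$. □

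A sequence of terminal pairs $(s_i,t_i)$ is *homogeneous* if there are constants $\sigma,\tau,\gamma,\gamma'$ such that, for all $i<j$,

$$\mu(s_i,s_j)=\sigma,\quad \mu(t_i,t_j)=\tau,\quad \mu(s_i,t_j)=\gamma,\quad \mu(s_j,t_i)=\gamma'.$$

**Lemma 2.3.** *Let $\dim T_\mu\le d$. A homogeneous sequence of $2d+2$ pairs, each of weight $w$, satisfies $\sigma+\tau\ge2w$ or $\min(\gamma,\gamma')\ge w$.*

*Proof.* Suppose not. Reversing the sequence if necessary, assume $\sigma+\tau<2w$ and $\gamma<w$. If $\gamma'\le w$, take the pairs $(s_i,t_i)$ for $1\le i\le d+1$. Otherwise take $(s_{2i},t_{2i-1})$ for $1\le i\le d+1$.

These pairs have weight $w'=\max(w,\gamma')$. Their cross weights are $\gamma<w'$ for $i<j$ and $\gamma'\le w'$ for $i>j$. Choose $\alpha$ with $\sigma/2<\alpha<w'-\tau/2$. Lemma 2.1 with $\alpha_i=\alpha$ and $\beta_i=w'-\alpha$ gives $\dim T_\mu\ge d+1$, a contradiction. □

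**Sets in general position.** A sequence of sets is *fresh* if each term has an element outside the union of the earlier terms. Sets $B_1,\dots,B_n$ with union $B$ are *$g$-generic* if none of them equals $B$, but any $g$ of them have union $B$. Each element of $B$ is then missing from fewer than $g$ of the sets. Every subfamily with at least $g$ members is again $g$-generic.

The next lemma plays the role of the sunflower lemma [3]. The first half of its proof resembles the extraction of good sets in stable graphs [17].

**Lemma 2.4.** *Let $n\ge g\ge2$. If a family of at least $(2n)^{g^2}$ distinct finite sets has no fresh sequence of length $g+1$, then it has $n$ members that are $g$-generic.*

*Proof.* Put $Q=2n^{g-1}$, so that the family has at least $Q^{g+1}$ members. While some element of the union of the current family is missing from at least a $1/Q$ fraction of its members, keep only those members. At each such step, record a discarded member containing the element. In reverse order the recorded sets are fresh, so there are at most $g$ steps. We end with a family $\mathcal G$ with $|\mathcal G|\ge Q$ and union $B$, such that each proper subset of $B$ contains fewer than $|\mathcal G|/Q$ members.

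Choose $B_1,\dots,B_n\in\mathcal G\setminus\{B\}$ successively. Require that $B_j$ lie in no proper subset of $B$ that is a union of fewer than $g$ earlier choices; the empty union is included. There are at most $n^{g-1}$ such unions. They exclude less than half of $\mathcal G$, so the choice is possible.

If $g$ of the chosen sets had a union other than $B$, they would form a fresh sequence, and one more member of $\mathcal G$ would extend it. This is impossible. □

**Random bijections.** Consider finitely many independent, uniformly random bijections between finite sets. An *atomic event* prescribes one or more of their values. Two such events are *neighbors* if they mention a common element of the domain, or of the range, of the same bijection. Each event is its own neighbor. We need the following form of the lopsided local lemma of Erdős and Spencer [4].

**Lemma 2.5** (Harris and Srinivasan [5]). *Suppose that, for each event in a finite list of atomic events, the probabilities of its neighbors in the list sum to at most $1/4$. Then some outcome avoids all the events, and one can be found in expected time polynomial in the size of the instance.*

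Indeed, the criterion in [5] asks for numbers with $x(F)\ge\Pr(F)\prod_{F'}(1+x(F'))$, where $F'$ ranges over the neighbors of $F$. It is met by $x(F)=2\Pr(F)$.

## 3 Splitting a family of paths

Let $D$ be an acyclic digraph, possibly with parallel arcs. Its vertices are divided into *sources*, *sinks*, *switches* and *ordinary vertices*. No arc enters a source or leaves a sink. Let $H$ be a set of source–sink pairs, called *allowed*. A path is allowed if its ends form an allowed pair. Let $\mathcal P$ be a finite family of allowed paths. We assume:

(3.1) Each switch lies on exactly two members $P,P'$ of $\mathcal P$, and $(s_P,t_{P'})$ and $(s_{P'},t_P)$ are allowed. No directed path of $D$ contains two switches.

For a vertex $u$, let $S^+(u)$ be the set of sources from which $u$ is reachable, and let $S^-(u)$ be the set of sinks reachable from $u$. A *ladder* is a sequence of triples $(s_i,u_i,t_i)$ such that

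- the $u_i$ are ordinary vertices on one directed path, in any order and with repetitions permitted;
- $s_i\in S^+(u_i)$, $t_i\in S^-(u_i)$ and $(s_i,t_i)\in H$;
- $(s_i,t_j)\notin H$ for $i<j$.

**Theorem 3.1.** *For each $h\ge1$ there is a constant $C_0(h)$ with the following property. If there is no ladder of length $h+1$, then there are two families $\mathcal P_1,\mathcal P_2$ of allowed paths such that*

1. *together they use each arc exactly as often as $\mathcal P$ does;*
2. *their numbers of paths through any ordinary vertex differ by at most $C_0(h)$;*
3. *each switch lies on one path of each family.*

We shall sort the paths through each ordinary vertex into boundedly many classes. The integrality of single-commodity flows then halves all classes at once. The difficulty is that halving may reconnect paths at every vertex, and the new ends must still be allowed. A random construction will make unsuitable ends rare, and a second construction will provide enough freedom to repair those that remain.

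### 3.1 Simple sets

For a set $X$ of sources, let $N(X)$ be the set of sinks allowed with *every* member of $X$. A set of sinks is *$k$-simple at $u$* if it is a union of sets $N(X)\cap S^-(u)$ with $X\subseteq S^+(u)$ and $1\le|X|\le k$. Exchanging sources and sinks defines $N(Y)$ for a set $Y$ of sinks, and $k$-simple sets of sources.

A union of $k$-simple sets is $k$-simple. The intersection of a $k$-simple set and a $k'$-simple set is $(k+k')$-simple. If $u'$ is reachable from $u$, then intersecting a $k$-simple set of sinks at $u$ with $S^-(u')$ gives a $k$-simple set at $u'$.

**Lemma 3.2.** *Let $u_1,\dots,u_n$ be ordinary vertices on one directed path, with repetitions permitted. Let $B_i$ be a set of sinks that is $k$-simple at $u_i$, and let $t_i\in B_i$. If $t_j\in S^-(u_i)\setminus B_i$ for all $i<j$, then $n<R(k,h+1)$. The symmetric statement holds for sets of sources.*

*Proof.* Choose $X_i=\{x_i^1,\dots,x_i^k\}\subseteq S^+(u_i)$, possibly with repetitions, such that $t_i\in N(X_i)\cap S^-(u_i)\subseteq B_i$. Color a pair $i<j$ by an index $l$ with $(x_i^l,t_j)\notin H$. On a monochromatic set of color $l$, the triples $(x_i^l,u_i,t_i)$ form a ladder. For sets of sources the same argument gives a ladder in the reverse order. □

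In particular, a fresh sequence of $k$-simple sets at one ordinary vertex has length less than $R(k,h+1)$. Fix the constants

$$r=R(2,h+1),\qquad K=2(2r)^{2r},\qquad q=R(K,h+1),\qquad L=(2r+2)q,$$

$$\Delta=2r^{2r+1},\qquad m=32\,r\Delta^3KL^2q .$$

### 3.2 The circuit

We make two passes over $D$. Neither pass changes the paths of $\mathcal P$.

**Forward pass.** Visit the vertices in topological order. Each $P\in\mathcal P$ carries a set $X(P)$ of sources, its *history*, and a set $A(P)$ of sinks, its *supply*. Initially

$$X(P)=\{s_P\},\qquad A(P)=N(\{s_P\})\cap S^-(s_P).$$

Let $Y(P)$ consist of $t_P$ and, while $P$ still has a switch ahead of it, the sink of the other path through that switch.

When $P$ arrives at $u$, intersect its supply with $S^-(u)$. At a switch, give both paths the union of their histories and the intersection of their supplies. At an ordinary vertex $u$, repeat the following operation as long as possible.

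(F) Take $2r$ paths $P_1,\dots,P_{2r}$ through $u$ whose supplies are $r$-generic and which satisfy $X(P_i)\times Y(P_j)\subseteq H$ for all $i,j$. Record them as a *fork*. Give each of them the union of the $2r$ histories and the union of the $2r$ supplies.

This terminates because supplies grow strictly. Each step preserves the following properties at the current vertex $u$; the second holds initially by (3.1):

$$X(P)\subseteq S^+(u),\qquad X(P)\times Y(P)\subseteq H,\qquad N(X(P))\cap S^-(u)\subseteq A(P).\tag{3.2}$$

**Backward pass.** Visit the vertices in the reverse order. Each $P$ carries a set $Z(P)$ of sources, its *tolerance*, initially $N(\{t_P\})\cap S^+(t_P)$. When $P$ arrives at $u$, intersect its tolerance with $S^+(u)$. At a switch, give both paths the intersection of their tolerances. At an ordinary vertex $u$, perform three steps.

(B1) As long as possible, take $2m$ paths that left $u$ with the same supply in the forward pass and whose tolerances are $q$-generic. Record them as a *mixer*, and give each of them the union of the $2m$ tolerances.

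(B2) Group the paths through $u$ by the supply with which they left $u$ and by their current tolerance. Record each group as a *junction*.

(B3) Go through the forks at $u$ in reverse order of creation. For each fork, give its members the intersection of their tolerances.

Step (B1) terminates because tolerances grow strictly.

We now build an acyclic digraph $\Sigma$, the *circuit*. Its vertices, called *gates*, are the forks, junctions, mixers and switches, together with an initial and a final gate for each path. At an ordinary vertex, a path passes through its forks in order of creation, then its junction, and then its mixers in reverse order of creation. The pieces of the paths between consecutive gates are the arcs of $\Sigma$, called *wires*.

Each wire $e$ inherits a history $X(e)$, a supply $A(e)$ and a tolerance $Z(e)$. At a gate over $u$, we always read supplies inside $S^-(u)$ and tolerances inside $S^+(u)$. With this convention the rules are as follows.

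| gate | supply of each leaving wire | tolerance of each entering wire |
|---|---|---|
| switch | intersection of entering supplies | intersection of leaving tolerances |
| fork | union of entering supplies | intersection of leaving tolerances |
| junction | common entering supply | common leaving tolerance |
| mixer | common entering supply | union of leaving tolerances |

**Lemma 3.3.**

1. *Every wire satisfies $X(e)\subseteq Z(e)$.*
2. *A directed path of $\Sigma$ contains at most $2r$ forks and at most $L$ mixers. Every history has at most $K$ elements.*
3. *The number of junctions over an ordinary vertex is at most a constant $C_0(h)$.*

*Proof.* (1) This holds for the last wire of each path, by (3.2). Proceed backward along the paths of $\mathcal P$. Intersecting with $S^+(u)$ removes no element of the history. At a junction or mixer, the history of a path is unchanged and its tolerance does not shrink. At a fork or switch, all leaving wires have the same history. This history contains the entering histories, and by induction it lies in every leaving tolerance.

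(2) The supplies entering a switch are $1$-simple, since no other switch precedes it. Hence all supplies are $2$-simple.

Consider a directed path of $\Sigma$ that avoids switches and passes forks over $u_1,\dots,u_n$, in this order. Let $B_i$ be the supply leaving the $i$th fork. By genericity, some $t_i\in B_i$ is not in the supply of the wire on which the path enters that fork. Along the path, supplies can shrink only by intersection with the sets $S^-(u)$. Therefore $t_j\in S^-(u_i)\setminus B_i$ for $i<j$, and $n<r$ by Lemma 3.2. Since a path meets at most one switch, every path has at most $2r$ forks.

It follows that histories have at most $K$ elements and that tolerances are $K$-simple. The symmetric argument, applied backward to tolerances, shows that a path avoiding forks and switches has fewer than $q$ mixers. Every path is divided into at most $2r+2$ such pieces.

(3) Put $n=R(4K+1,2r)$. Suppose that the paths leave an ordinary vertex $u$ with at least $(2n)^{r^2}$ distinct supplies. By Lemmas 3.2 and 2.4, there are paths $P_1,\dots,P_n$ through $u$ with $r$-generic supplies. List the elements of $X(P_i)$ as $x_i^1,\dots,x_i^K$ and those of $Y(P_i)$ as $y_i^1,y_i^2$, with repetitions.

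Give a pair $i<j$ color $0$ if both $X(P_i)\times Y(P_j)$ and $X(P_j)\times Y(P_i)$ lie in $H$. Otherwise give it a color $(k,l,+)$ with $(x_i^k,y_j^l)\notin H$, or a color $(k,l,-)$ with $(x_j^k,y_i^l)\notin H$. There is a monochromatic set of size $2r\ge h+1$. If its color is not $0$, then by (3.2) the triples $(x_i^k,u,y_i^l)$ form a ladder in one of the two orders. If its color is $0$, operation (F) was still applicable. Both are impossible.

Similarly, by Lemmas 3.2 and 2.4, the paths with a given supply have fewer than $(4m)^{q^2}$ distinct tolerances after (B1). Take $C_0(h)=(2n)^{r^2}(4m)^{q^2}$. □

### 3.3 Coloring and reconnecting

Giving each wire the value $1/2$ defines a flow from the initial gates to the final gates. By the integrality theorem for flows, there is a $0/1$ flow in which a gate with $k$ entering wires has throughput $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. Color the wires of this flow red and the others blue. For each color, a switch has one entering wire, a fork has $r$, and a mixer has $m$. The same holds for leaving wires.

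At each gate that is neither initial nor final, we shall choose a color-preserving bijection from entering wires to leaving wires. At a switch this bijection is unique. At each junction fix one arbitrarily. At the mixers choose independent uniform bijections, one for each mixer and color. The forks are treated last.

A *route* is a monochromatic directed path of $\Sigma$ that follows the fixed bijections at junctions. It is *open* if it also follows the random bijections at mixers. A route $\rho$ passing through $j$ mixers is open with probability $\omega(\rho)=m^{-j}$.

For a fork $\phi$, let $X_\phi$ be the common history of its leaving wires. A route from $\phi$ to a final gate is *bad* if the sink of that gate is not in $N(X_\phi)$.

**Lemma 3.4.** *The bijections at the mixers can be chosen so that no fork starts two wire-disjoint open bad routes of the same color.*

*Proof.* From a wire $e$, walk forward within its color. Follow the fixed bijections at junctions, and choose uniformly among the leaving wires at forks and mixers. By Lemma 3.3(2), the walk follows a route $\rho$ starting with $e$ with probability at least $r^{-2r}\omega(\rho)$. So the routes from $e$ to final gates have total $\omega$-value at most $\Delta$.

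The corresponding backward walk meets at most $2r$ forks. Hence the routes that start at a fork and end with $e$ also have total $\omega$-value at most $\Delta$. Consequently

$$\sum\{\omega(\rho)\mid \rho\text{ goes from a fork to a final gate and contains }e\}\le\Delta^2.\tag{3.3}$$

Now let $e$ leave a fork $\phi$, and fix $s\in X_\phi$. By Lemma 3.3(1), $s\in Z(e)$. Also $s\in S^+(u)$ for every vertex $u$ that the forward walk reaches. By the table, $s$ stays in the tolerance of the current wire at forks, switches and junctions. At a mixer it drops out with probability at most $q/m$, because the leaving tolerances are $q$-generic. If it never drops out, it is allowed with the final sink. Summing over $s\in X_\phi$ and over the mixers met, we obtain

$$\sum\{\omega(\rho)\mid\rho\text{ is bad and starts with }e\}\le \Delta KLq/m.\tag{3.4}$$

The right side is less than one, so every bad route passes through a mixer.

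For each pair $\rho,\rho'$ of wire-disjoint bad routes of one color from one fork, consider the atomic event that both are open. A mixer used by both contributes a factor $1/(m(m-1))$ to its probability. So this probability is at most

$$\left(\frac m{m-1}\right)^L\omega(\rho)\omega(\rho')\le2\,\omega(\rho)\omega(\rho').$$

By (3.3) and (3.4), the events whose routes contain a given wire have total probability at most $2r\Delta^3KLq/m$. Each event prescribes at most $2L$ values and hence mentions at most $4L$ wires. The probabilities of its neighbors therefore sum to at most $8r\Delta^3KL^2q/m=1/4$. Lemma 2.5 applies. □

*Proof of Theorem 3.1.* Fix bijections as in Lemma 3.4, and treat the gates in reverse topological order. Once all gates after a wire $e$ have been treated, the bijections lead from $e$ to a sink $t(e)$. We maintain

$$t(e)\in A(e).\tag{3.5}$$

The intersections with the sets $S^-(u)$ do not affect this condition, since $t(e)$ is reachable from both ends of $e$.

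For a wire entering a final gate, (3.5) follows from (3.2). At a switch, junction or mixer, each leaving supply is contained in each entering supply, so (3.5) passes backward.

Consider a fork $\phi$ and one color. Its $r$ leaving wires continue as wire-disjoint open routes, and at most one of these is bad. Suppose that one is bad, and let $t$ be its sink. By (3.5), $t$ lies in the union of the $2r$ entering supplies. These are $r$-generic, so $t$ lies in the supply of one of the $r$ entering wires of our color. Connect that wire to the bad route. The sink of every route that is not bad lies in $N(X_\phi)$. By (3.2) it lies in every entering supply, so the remaining wires can be connected arbitrarily.

In the end the wires are partitioned into red and blue paths from initial to final gates. The first wire of a path starting at $s$ has its supply inside $N(\{s\})$. So all these paths project to allowed paths of $D$. Let $\mathcal P_1$ and $\mathcal P_2$ be the two color classes. Properties 1 and 3 hold by construction. Each path through an ordinary vertex uses exactly one junction over it, and the two colors differ by at most one at each junction. Lemma 3.3(3) gives property 2. □

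For fixed $h$, this construction runs in expected time polynomial in $|\mathcal P|$ and the size of $D$. Forks and mixers have constant size and can be found by exhaustive search. Only polynomially many are created, since each enlarges a supply or a tolerance. Each wire starts a bounded number of routes to final gates, so the events in Lemma 3.4 can be listed.

## 4 Rounding optimal multiflows

We prove Theorem 1.1 and Corollary 1.4. We may assume $d\ge1$. Put

$$h=R\big((W+1)^4,\,2d+2\big).$$

Then any sequence of $h$ terminal pairs has a homogeneous subsequence of length $2d+2\ge4$.

### 4.1 A reduction to shortest paths

Subdivide each edge by a node that takes over its capacity and cost. Attach a new leaf to each terminal, and make this leaf the terminal instead. Capacities and costs now occur only at nonterminal nodes, and no two terminals are adjacent.

Following Karzanov [15] and Hirai [8], we add a small $\eta>0$ to the cost of every nonterminal node. We also replace each weight $w$ by

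$$\psi(w)=w+\eta w^2.$$

The strict convexity of $\psi$ will confine the use of switches to the midpoints of paths. For sufficiently small $\eta$, an optimal solution $f^*$ of the perturbed linear program is optimal for (1.1).

Let $y\ge0$ be an optimal dual solution of the perturbed program. Put $z(x)=a(x)+\eta+y(x)$ at nonterminal nodes and $z=0$ at terminals. Give each edge $xx'$ the positive length $(z(x)+z(x'))/2$. The length of an $S$-path is then the sum of $z$ over its nodes, and dual feasibility says that

$$\operatorname{dist}(s,t)\ge\psi(\mu(s,t))\qquad(s,t\in S).\tag{4.1}$$

Call an $S$-path *$w$-tight* if its ends have weight $w$ and its length is $\psi(w)$. By complementary slackness, every path in the support of $f^*$ is $w$-tight for some $w>0$. From (4.1) and the positivity of the lengths we get:

(4.2) The ends of a walk of length $\psi(w)$ between terminals have weight at most $w$. If they have weight $w$, the walk is a $w$-tight path.

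### 4.2 Halving tight paths

**Proposition 4.1.** *Let $w>0$, and put $C_1=h\,C_0(h)+h$. For every family $\mathcal Q$ of $w$-tight paths there are families $\mathcal Q_1,\mathcal Q_2$ of $w$-tight paths with the following properties. Together they have as many paths as $\mathcal Q$ and the same load at every node. At each nonterminal node, their loads differ by at most $C_1$.*

*Proof.* Orient the paths arbitrarily.

*Step 1: midpoints.* Fix a node $x$, and consider the paths whose midpoint by length is $x$. We arrange all but fewer than $h$ of them in couples, so that in each couple both starting terminals have weight $w$ with both final terminals.

Suppose that $h$ of them are still uncoupled. Take a homogeneous sequence $(s_i,t_i)$ of $2d+2$ of their pairs of ends. By (4.2), its constants $\sigma,\tau,\gamma,\gamma'$ are at most $w$. So Lemma 2.3 gives $\gamma=\gamma'=w$ or $\sigma=\tau=w$.

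In the first case, couple the first two paths. In the second case, cut the first four paths at $x$. Reconnect their halves into paths from $s_1$ to $s_2$, from $s_3$ to $s_4$, from $t_1$ to $t_2$, and from $t_3$ to $t_4$. These are $w$-tight by (4.2), and the first two form a couple. No load has changed. Repeat this at every node.

*Step 2: the digraph.* Let $D$ have a source and a sink for each terminal, and a switch for each couple. Whenever a path visits a nonterminal node $x$ at distance $\alpha\ne\psi(w)/2$ from its start, let $(x,\alpha)$ be an ordinary vertex. Each path determines a sequence of vertices of $D$, in which an uncoupled midpoint is skipped. Join consecutive vertices by an arc representing the corresponding subpath. Declare $(s,t)$ allowed if $\mu(s,t)\ge w$.

Assign $\alpha=0$ to sources, $\alpha=\psi(w)/2$ to switches, and $\alpha=\psi(w)$ to sinks. Along each arc, $\alpha$ increases by the length of the subpath. Hence $D$ is acyclic and (3.1) holds. By (4.2), every allowed path of $D$ represents a $w$-tight path.

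*Step 3: an obstruction.* We claim that there are no terminals $s_i,t_i$ and numbers $\alpha_i\neq\psi(w)/2$ $(1\le i\le h)$ such that $\mu(s_i,t_i)=w$ and, for all $i<j$,

$$\begin{aligned}
\mu(s_i,t_j)&<w,\\
\operatorname{dist}(s_i,s_j)&\le2\max(\alpha_i,\alpha_j),\\
\operatorname{dist}(t_i,t_j)&\le2\psi(w)-2\min(\alpha_i,\alpha_j).
\end{aligned}\tag{4.3}$$

Otherwise, pass to a homogeneous subsequence of length $2d+2$. Since $\gamma<w$, Lemma 2.3 gives $\sigma+\tau\ge2w$. Let $\alpha$ be the second term when its numbers $\alpha_i$ are sorted increasingly. Then $\alpha$ is the maximum of one pair of them and the minimum of another. By (4.1) and (4.3),

$$\psi(\sigma)\le2\alpha,\qquad \psi(\tau)\le2\psi(w)-2\alpha.$$

Thus $\psi(\sigma)+\psi(\tau)\le 2\psi(w)$. As $\psi$ is increasing and strictly convex, this forces $\sigma=\tau=w$. Then $\alpha=\psi(w)/2$, a contradiction.

The claim has two consequences. First, $D$ has no ladder of length $h$. Indeed, let $\alpha_i$ be the value assigned to $u_i$. Both $s_i$ and $s_j$ reach the later of $u_i,u_j$, and both $t_i$ and $t_j$ are reachable from the earlier. This gives (4.3).

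Second, each node $x$ has fewer than $h$ ordinary vertices. Suppose that it had them for $\alpha_1<\dots<\alpha_h$, and let $s_i,t_i$ be the ends of a path through $(x,\alpha_i)$. Walks through $x$ give the last two inequalities of (4.3). For $i<j$ they also give

$$\operatorname{dist}(s_i,t_j)\le\alpha_i+\psi(w)-\alpha_j<\psi(w),$$

so that $\mu(s_i,t_j)<w$.

*Step 4: splitting.* Apply Theorem 3.1. At a node $x$, the ordinary vertices contribute less than $hC_0(h)$ to the difference of the loads. The switches contribute nothing, and the uncoupled midpoints contribute less than $h$. □

### 4.3 Removing the denominators

The final step is the repeated halving argument of Lovász, Spencer and Vesztergombi [16].

*Proof of Theorem 1.1.* Treat each positive weight $w$ separately. Let $k$ be least such that $2^k$ is at least the number of paths of weight $w$ in the support of $f^*$. Round their values up to multiples of $2^{-k}$. Loads increase by at most one. The profit does not decrease, since every path in an optimal solution has nonnegative profit.

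Set aside the integer parts of the values. The remainder is $2^{-k}$ times a family $\mathcal Q^k$ of $w$-tight paths.

For $j=k,\dots,1$, apply Proposition 4.1 to $\mathcal Q^j$, and let $\mathcal Q^{j-1}$ be the more profitable of the two resulting families. The profit of a family of paths of weight $w$ is determined by its size and its loads. So replacing $2^{-j}\mathcal Q^j$ by $2^{-(j-1)}\mathcal Q^{j-1}$ does not decrease the profit. It changes the load of each nonterminal node by at most $2^{-j}C_1$, and it uses no new node.

Adding $\mathcal Q^0$ to the integer parts and summing over $w$ gives the required $f$, with

$$C(d,W)=W(C_1+1).$$

For the algorithm, use the edge formulation of (1.1), which has polynomial size. Standard bounds on the vertices of rational polyhedra give a suitable $\eta$ of polynomial bit size. Linear programming and flow decomposition then give $y$ and an $f^*$ with polynomially many paths. Every family $\mathcal Q^j$ has polynomial size. For fixed $d$ and $W$, each halving takes expected polynomial time by Section 3. □

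*Proof of Corollary 1.4.* For the first assertion, apply Theorem 1.1 with capacities $(k-C)c$ and divide the result by $k$. Nodes and edges of capacity zero remain unused. For the others, $(k-C)c+C\le kc$.

For the second assertion, apply the theorem with capacities $c-C$, and note that $c-C\ge(1-C/k)c$. □

## 5 Unbounded error

We prove Theorem 1.2. Let $d=\dim T_\mu\ge2$.

**Isolating $d$ commodities.** Take $s_i,t_i$ and rational $\alpha_i,\beta_i$ as in Lemma 2.1. Let $\epsilon>0$ be a rational number smaller than every $\alpha_i$, every $\beta_i$, and every slack in (2.1). Attach $s_i$ as a leaf to a new node $\hat s_i$ by an edge of cost $\alpha_i-\epsilon/4$. Attach $t_i$ to a new node $\hat t_i$ by an edge of cost $\beta_i-\epsilon/4$. Call the new nodes *hubs*, and leave all other terminals isolated.

The profit of an $(s_i,t_i)$-path is then $\epsilon/2$ minus the cost of its part between $\hat s_i$ and $\hat t_i$. Every other $S$-path has negative profit. The remaining costs can be scaled freely. So it suffices to construct a network on the hubs in which each $(\hat s_i,\hat t_i)$-path earns the same positive reward. Below, unspecified costs are zero and unspecified capacities are large.

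**The network.** Put $\delta=1/(4d^2)$. Choose an integer $T>2d\delta^{-d}$, put $J=2dT$, and choose a multiple $n$ of $4d^2$ with $n\ge2d^3J$.

For $1\le i\le d$ and $1\le y\le J$, consider the *line* of slope $i$ formed by the points $(y+i\tau,\tau)$ for $\tau=0,\dots,T+1$. Represent it by a first node and a last node, joined by $n$ internally disjoint paths called *lanes*. Each lane has one node located at each point of the line, and its edges cost $d^2+i^2$.

A point $(z,\tau)$ with $1\le\tau\le T$ is *full* if it lies on lines of all $d$ slopes. For each such $\tau$ there are $J-(d-1)\tau\ge dT$ full points, so there are at least $dT^2$ in all.

At each full point, partition the $dn$ lane nodes into $n$ groups, each having one node from each of the $d$ lines. Choose these partitions uniformly and independently. Replace each group by a *shared edge* of capacity one, with both ends located at that point. One end receives the $d$ preceding lane edges, and the other receives the $d$ following lane edges.

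For a node located at $(z,\tau)$, define

$$\pi_i=(d^2-i^2)\tau+2iz\ge0.$$

Let $B$ be one more than twice the largest of all these values. Join $\hat s_i$ to the first node of each line of slope $i$ by an edge of cost $B+\pi_i$. Join the last node of that line to $\hat t_i$ by an edge of cost $B-\pi_i$. These edges have capacity $n/d$. The reward is $2B+1$.

We determine the profitable paths. An $(\hat s_i,\hat t_i)$-path through another hub uses at least four hub edges, which together cost at least $2B+2$. Any other such path costs $2B$ plus the sum, over its inner edges, of the cost minus the increase of $\pi_i$. Along a lane edge of slope $j$, traversed forward, $\pi_i$ increases by

$$d^2+j^2-(i-j)^2>0.$$

So each term of the sum is a nonnegative integer. It vanishes only on shared edges and on lane edges of slope $i$ traversed forward. Thus lanes, extended to their hubs, have profit one, and no other path has positive profit. Sending $1/d$ along every lane is feasible, so the optimum is at least $Jn$.

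**Integer multiflows.** Suppose that an integer multiflow has profit at least $Jn$ and exceeds no capacity by more than $d-2$. Its total value on lanes is at least $Jn$. The lanes of each of the $dJ$ lines carry at most $n/d+d$. Hence the lanes of each line carry at least

$$Jn-(dJ-1)(n/d+d)\ge n/d-d^2J\ge n/(2d).$$

A lane through a full point carries at most $d-1$. So every line through a full point has at least $2\delta n$ used lanes. Moreover, no group consists entirely of used lanes, since its shared edge would have load at least $d$.

Fix any set of used lanes with at least $2\delta n$ on each such line. At a full point, reveal one by one the groups of $\delta n$ used lanes of slope one. At each step, every other line still has at least $\delta n$ unassigned used lanes. So each revealed group consists of used lanes with conditional probability at least $\delta^{d-1}$. The probability that this never happens at any full point is at most $\exp(-\delta^dn\,dT^2)$.

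There are at most $2^{dJn}$ sets of lanes, and

$$2^{dJn}\exp(-\delta^dn\,dT^2)<1$$

by the choice of $T$. Therefore, for some choice of the partitions, no such integer multiflow exists. This proves Theorem 1.2. Corollary 1.3 follows from Theorems 1.1 and 1.2. □

## 6 Concluding remarks

**Directed networks.** Theorem 1.1 also holds in directed networks for a bipartite commodity graph whose commodities all go from one side to the other. Use directed paths in Section 4, omit Step 1, and make every visited pair $(x,\alpha)$ an ordinary vertex. By Corollary 2.2, ladders have length at most $d$. The last argument of Step 3, together with the same corollary, shows that each node has at most $d$ ordinary vertices. The rest of the proof is unchanged.

**The dependence on $W$.** The distinct values of $\mu$ may have arbitrary magnitude, but our proof needs a bound on their number. We do not know whether $\operatorname{err}(\mu)$ is bounded by a function of $\dim T_\mu$ alone.

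**The size of the constant.** Repeated use of Ramsey's theorem makes $C(d,W)$ an iterated exponential of bounded height, whereas the lower bound is linear in $d$. It is open whether commodity graphs have rounding error polynomial in $d$.

**Problems without costs.** Theorem 1.1 includes the case $a=0$, but the networks in Section 5 use costs. We have not determined whether bounded dimension remains necessary in Corollary 1.3 when costs are forbidden.
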